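# Sign-Solvable Linear Complementarity Problems with Arbitrary Diagonals

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear complementarity problem (LCP) is *sign-solvable* when the signs of its coefficients determine which sign patterns occur among its solutions. Kakimura characterized the sign-solvable LCPs whose matrix has no zero on the diagonal, and recognized them in $O(n^2)$ time, where $n$ is the order of the matrix. We characterize all sign-solvable LCPs, with no assumption on the coefficients. The characterization yields an algorithm that tests sign-solvability and, in the affirmative case, finds the sign pattern of a solution or reports that none exists. It takes $O(2^k(n+\gamma))$ time, where $\gamma$ is the number of nonzero coefficients and $k$ is at most the number of rows in which both the diagonal entry and the constant term vanish. In particular, it takes linear time for nonzero diagonals. A second algorithm takes $O(n+\gamma)$ time, regardless of $k$, if the matrix is positive semidefinite or, more generally, sufficient. For unrestricted matrices, recognition is co-NP-complete.

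## 1 Introduction

Given a real $n\times n$ matrix $A$ and a real vector $b$, we consider the linear complementarity problem

$$\mathrm{LCP}(A,b):\qquad \text{find } (w,z)\ \text{ such that }\ w=Az+b,\quad w^{\mathrm T}z=0,\quad w\ge 0,\quad z\ge 0 .$$

The optimality conditions of linear and convex quadratic programs have this form with $A$ positive semidefinite, meaning that $x^{\mathrm T}Ax\ge0$ for all $x$ (symmetry is not required). For general $A$, deciding whether a solution exists is NP-complete [2]. A standard reference is Cottle, Pang, and Stone [3].

Qualitative matrix theory asks what can be concluded from the signs of the data alone; see Brualdi and Shader [1]. The *qualitative class* $\mathcal Q(X)$ of a matrix or vector $X$ consists of those that agree with $X$ entrywise in sign. A matrix is *row-mixed* if each row contains a positive entry and a negative entry. We call a nonempty square row-mixed submatrix a *mixed square*. Following Fischer and Shapiro [7], a matrix without mixed squares is *dominating*. Fischer, Morris, and Shapiro [6] proved that a row-mixed matrix is dominating exactly when the sign patterns of its nonnegative null vectors are the same throughout its qualitative class. For linear programs, Iwata and Kakimura [9] showed that recognizing sign-solvability is NP-hard, and gave a tractable sufficient condition.

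The closest earlier work is that of Kakimura [10]. He calls $\mathrm{LCP}(A,b)$ *sign-solvable* if the set of sign patterns of solutions $(w,z)$ of $\mathrm{LCP}(\tilde A,\tilde b)$ does not depend on $\tilde A\in\mathcal Q(A)$ and $\tilde b\in\mathcal Q(b)$. Assuming that every diagonal entry of $A$ is nonzero, he characterizes this property through the total sign-nonsingularity of a residual submatrix of $(A\ b)$. With an algorithm of Klee [11], this gives a test in $O(n^2)$ time. The assumption on the diagonal is a substantial restriction. For instance, the LCP of a linear program has only zeros on its diagonal. We are not aware of an earlier characterization without this assumption.

In this paper we remove the assumption. We define *admissible* index sets by two sign conditions that the support of $z$ must satisfy in any solution. Our main theorem (Theorem 3.2) states that an arbitrary $\mathrm{LCP}(A,b)$ is sign-solvable if and only if, for every admissible set $J$, the columns of $A$ indexed by $J$ together with $b$ form a dominating matrix. The theorem also lists all sign patterns of solutions of a sign-solvable LCP.

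We then turn to algorithms. Call an index $i$ *critical* if $a_{ii}=b_i=0$ and row $i$ of $A$ has a positive entry. Let $k$ be the number of critical indices, and let $\gamma$ be the number of nonzero entries of $(A\ b)$. We test sign-solvability in $O(2^k(n+\gamma))$ time (Theorem 4.3). For a sign-solvable instance, the algorithm also finds the sign pattern of a solution or reports that none exists. The time is linear whenever no $i$ has $a_{ii}=b_i=0$. This class strictly contains that of [10], for which the recognition time thus improves from $O(n^2)$ to $O(\gamma)$. We also obtain linear time, with no restriction on $k$, whenever $\mathcal Q(A)$ contains a positive semidefinite matrix (Theorem 5.4). This covers all sufficient matrices. There is no conflict with the hardness result of [9], since here the two copies of the constraint matrix of a linear program vary independently.

Finally, we show that some restriction is needed for polynomial time unless P = NP. Recognizing sign-solvability is co-NP-complete, and deciding whether a sign-solvable LCP has a solution is NP-hard. For either problem, replacing the base $2$ in $2^k$ by a smaller constant would give the same base for satisfiability of general CNF formulas (Theorems 6.1 and 6.2).

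We use the following notation. Put $M=(A\ b)$, with row set $N$ and column set $N+g$, where $g$ indexes $b$. We write $J+i$ for $J\cup\{i\}$ and $J-i$ for $J\setminus\{i\}$. The submatrix of $X$ with rows $I$ and columns $J$ is $X[I,J]$, and $A[J]=A[J,J]$. The support of a vector $x$ is $\operatorname{supp}x$. A vector is *positive* if all its entries are positive. On a set $V$ of columns, a row is

- *zero* if it has no nonzero entry in $V$;
- *of type $+$* if it has a positive entry and no negative entry in $V$;
- *of type $-$* if it has a negative entry and no positive entry in $V$;
- *mixed* if it has entries of both signs in $V$.

A matrix with no rows counts as row-mixed and dominating. Submatrices of dominating matrices are dominating. Running times refer to a random access machine that receives the positions and signs of the nonzero entries.

Section 2 derives a sufficient condition from dominating matrices, and Section 3 proves that it is necessary. Sections 4 and 5 give the two algorithms. Section 6 contains the hardness results.

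## 2 Dominating Matrices

We begin with two basic facts from the theory of dominating matrices (cf. [6, 7]), and include short proofs. A *mixed cycle* of $X=(x_{ij})$ consists of distinct rows $i_1,\dots,i_t$ and distinct columns $j_1,\dots,j_t$, with $t\ge2$, such that $x_{i_sj_s}x_{i_sj_{s+1}}<0$ for all $s$, where $j_{t+1}=j_1$.

**Lemma 2.1.** *A matrix is dominating if and only if it has no mixed cycle.*

*Proof.* The rows and columns of a mixed cycle form a mixed square. Conversely, in each row of a mixed square choose a positive and a negative entry, and join their columns by an edge. The resulting loopless multigraph has as many edges as vertices, so it contains a cycle. This cycle gives a mixed cycle. □

**Lemma 2.2.** *Let $X$ be a row-mixed dominating matrix with $m\ge1$ rows. Then $Xx=d$ has a positive solution for every $d\in\mathbb R^m$. In particular, $X$ has rank $m$.*

*Proof.* We first show that the cone generated by the columns is $\mathbb R^m$. Otherwise, Farkas' lemma gives $y\ne0$ with $y^{\mathrm T}X\ge0$. Let $I=\operatorname{supp}y$. For each $i\in I$, choose a column $c(i)$ with $y_ix_{i,c(i)}<0$. For each $j\in c(I)$, the inequality $(y^{\mathrm T}X)_j\ge0$ allows us to choose $r(j)\in I$ with $y_{r(j)}x_{r(j),j}>0$.

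The map $r\circ c:I\to I$ has a cycle, with vertex set $I'$ say, and $c$ is injective on $I'$. Each $i\in I'$ equals $r(j)$ for some $j\in c(I')$, so row $i$ has opposite signs in the columns $j$ and $c(i)$. Thus $X[I',c(I')]$ is a mixed square, a contradiction.

Consequently $d-X\mathbf 1=Xx'$ for some $x'\ge0$, where $\mathbf 1$ is the all-ones vector. Take $x=x'+\mathbf 1$. □

A set $J\subseteq N$ is *admissible* if it satisfies the following two conditions.

- **(A1)** No row of $M$ is of type $-$ on $J+g$.
- **(A2)** No row $i\in J$ of $M$ is of type $+$ on $J+g$.

Let $R(J)$ be the set of rows that are mixed on $J+g$, and let $P(J)$ be the set of rows of type $+$ on $J+g$. We call $(J,K)$ an *admissible pair* if $J$ is admissible and

$$P(J)\subseteq K\subseteq P(J)\cup(R(J)\setminus J). \tag{1}$$

These notions depend only on the signs of $M$.

For every solution $(w,z)$, the pair $(J,K)=(\operatorname{supp}z,\operatorname{supp}w)$ is admissible. Indeed, $w_i$ is zero, positive, or negative when row $i$ is, respectively, zero, of type $+$, or of type $-$ on $J+g$. Hence $w\ge0$ and $J\cap K=\emptyset$ imply (A1), (A2), and (1). The next theorem is a converse.

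**Theorem 2.3.** *Let $(J,K)$ be an admissible pair such that $M[N,J+g]$ is dominating. For every $\tilde M=(\tilde A\ \tilde b)\in\mathcal Q(M)$, the problem $\mathrm{LCP}(\tilde A,\tilde b)$ has a solution with $\operatorname{supp}z=J$ and $\operatorname{supp}w=K$.*

*Proof.* The matrix $\tilde M[R(J),J+g]$ is row-mixed and dominating. Let $d$ be the characteristic vector of $K\cap R(J)$ in $R(J)$. By Lemma 2.2 there is a positive $x$ with $\tilde M[R(J),J+g]\,x=d$. If $R(J)$ is empty, take $x=\mathbf 1$.

Set $z_j=x_j/x_g$ for $j\in J$ and $z_j=0$ otherwise. Then
$$w=\tilde Az+\tilde b=\tilde M[N,J+g]\,x/x_g .$$
On $R(J)$ this vector equals $d/x_g$. It is positive on $P(J)$, and by (A1) it is zero elsewhere. Thus $w\ge0$ and $\operatorname{supp}w=K$. Finally, $J\cap K=\emptyset$ by (A2) and (1). □

It follows that $\mathrm{LCP}(A,b)$ is sign-solvable if $M[N,J+g]$ is dominating for every admissible $J$.

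## 3 Characterization for General Sign-Solvable LCPs

We now prove that this condition is also necessary, and that at most $2^k$ sets $J$ need to be examined.

### 3.1 The Residual Matrices

Let $T$ be the set of critical indices. For $S\subseteq T$, an admissible set $J$ is *$S$-admissible* if $J\cap T\subseteq S$ and no row in $S$ is of type $+$ on $J+g$. By (A2), every admissible set $J$ is $(J\cap T)$-admissible.

The following procedure extends the reduction in [10, Section 3.1]. Start with $V=(N\setminus T)\cup S\cup\{g\}$, and apply these rules as long as possible.

- **(D1)** If row $i\in N$ is of type $-$ on $V$, or if $i\in S$ and row $i$ is of type $+$ on $V$, delete from $V$ all columns in which row $i$ is nonzero.
- **(D2)** If $i\in V\cap(N\setminus T)$ and row $i$ is of type $+$ on $V$, delete $i$ from $V$.

The procedure *fails*, and stops, if $g$ is deleted. Otherwise we write the final set as $V=J_S+g$, and call
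$$M_S=M[R(J_S),J_S+g]$$
a *residual matrix*. There are at most $2^k$ residual matrices.

**Lemma 3.1.** *If the procedure fails, there is no $S$-admissible set. Otherwise, $J_S$ is $S$-admissible and contains every $S$-admissible set.*

*Proof.* Let $J$ be $S$-admissible. Initially $J+g\subseteq V$, and we show that both rules preserve this inclusion.

In (D1), row $i$ is either zero on $J+g$ or has the same type there as on $V$. The second case is excluded by $S$-admissibility. Hence no column of $J+g$ is deleted.

In (D2), row $i$ has a positive entry and $i$ is not critical, so $a_{ii}\ne0$ or $b_i\ne0$. Since $i,g\in V$, one of these two entries is positive. If $i$ were in $J$, row $i$ would be of type $+$ on $J+g$, contrary to (A2).

It remains to check that $J_S$ is $S$-admissible. We have $J_S\cap T\subseteq S$ from the start. Since (D1) no longer applies, (A1) holds and no row in $S$ is of type $+$ on $J_S+g$. Since (D2) no longer applies, no row in $J_S\setminus T$ is of type $+$ either. This gives (A2). □

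### 3.2 Characterization

The following is our main theorem.

**Theorem 3.2.** *For any real square matrix $A$ and real vector $b$, the following are equivalent.*

1. *$\mathrm{LCP}(A,b)$ is sign-solvable.*
2. *$M[N,J+g]$ is dominating for every admissible set $J$.*
3. *Every residual matrix is dominating.*

*When these conditions hold, the pairs $(\operatorname{supp}z,\operatorname{supp}w)$ of the solutions are exactly the admissible pairs.*

The proof uses three lemmas. Let $X$ be a row-mixed matrix. A set $B$ of its columns is *balanced* if every row is zero or mixed on $B$. For any column set $D$, let $\rho(D)$ be the number of rows that are mixed on $D$.

**Lemma 3.3.** *Let $X$ be row-mixed.*

*(a) Every balanced set is the support of a nonnegative null vector of some matrix in $\mathcal Q(X)$.*

*(b) Every column set $D$ is contained in a balanced set $B$ with $|B|-\rho(B)\le|D|-\rho(D)$.*

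*Proof.* For (a), choose the magnitudes so that each row sums to zero over the balanced set, and take the characteristic vector of that set.

For (b), suppose that some row is of type $+$ or $-$ on the current set. Since $X$ is row-mixed, we can add one column that makes this row mixed. The size of the set grows by one, and $\rho$ grows by at least one. Repeating this step, we reach a balanced set. □

**Lemma 3.4.** *Let $Y$ have no zero row. If every matrix in $\mathcal Q(Y)$ has a positive null vector, then some matrix in $\mathcal Q(Y)$ has linearly independent rows.*

*Proof.* Take $\tilde Y\in\mathcal Q(Y)$ of maximum rank, and suppose that row $i$ lies in the span $W$ of the other rows. Double a nonzero entry of row $i$, say in column $j$. By maximality of the rank, the new row also lies in $W$. Hence $W$ contains the $j$th unit vector. Every null vector of $\tilde Y$ then vanishes at $j$, a contradiction. □

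The next lemma is an inhomogeneous form of one direction of the theorem of [6] quoted in Section 1. The link between the two forms, and the subtraction of a null vector at the end of the proof, appear in [10, Lemma 3.5], under a term-rank assumption in the 2006 report. We give a direct proof that needs no such assumption.

**Lemma 3.5.** *Let $X$ be a row-mixed matrix with a distinguished column $g$. Suppose that the family*
$$\mathcal F=\{\operatorname{supp}x\mid \tilde Xx=0,\ x\ge0,\ x_g=1\}$$
*is the same for all $\tilde X\in\mathcal Q(X)$. Then $X$ is dominating.*

*Proof.* By Lemma 3.3(a), $\mathcal F$ contains every balanced set $B$ with $g\in B$. For such a set $B$, apply Lemma 3.4 to the submatrix formed by the columns $B$ and the rows that are mixed on $B$. We obtain the following.

$(*)$ For some $\tilde X\in\mathcal Q(X)$, the columns of $\tilde X$ in $B$ form a matrix of rank $\rho(B)$ that has a positive null vector. In particular, $|B|-\rho(B)\ge1$.

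Suppose that $X$ has a mixed square, with column set $D$. Then $|D|-\rho(D)\le0$. By Lemma 3.3(b) there is a balanced set $B_1\supseteq D$ with $|B_1|-\rho(B_1)\le0$, and $(*)$ shows that $g\notin B_1$. Applying Lemma 3.3(b) to $B_1+g$ gives a balanced set $B_2\supseteq B_1+g$ with $|B_2|-\rho(B_2)\le1$.

Consider the matrix provided by $(*)$ for $B_2$. Its null vectors with support inside $B_2$ form a line, spanned by a vector whose support is all of $B_2$. Therefore no proper subset of $B_2$ belongs to $\mathcal F$.

On the other hand, by Lemma 3.3(a), some $\hat X\in\mathcal Q(X)$ has a null vector $u\ge0$ with support $B_1$. Since $B_2\in\mathcal F$, the same matrix has a null vector $v\ge0$ with support $B_2$ and $v_g=1$. Put $\mu=\min_{j\in B_1}v_j/u_j$. Then $v-\mu u$ is a nonnegative null vector of $\hat X$ whose $g$th entry is $1$. Its support is a proper subset of $B_2$ and belongs to $\mathcal F$, a contradiction. □

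*Proof of Theorem 3.2.* A mixed square of $M[N,J+g]$ uses only rows in $R(J)$. By Lemma 3.1, each $J_S$ is admissible, and every admissible set lies in some $J_S$. Hence conditions 2 and 3 are equivalent.

Assume condition 2. By Theorem 2.3 and the observation preceding it, the support pairs of the solutions are exactly the admissible pairs, for every member of $\mathcal Q(M)$. This proves condition 1 and the final assertion.

Assume condition 1, and let $J$ be admissible. We may suppose that $R(J)\ne\emptyset$. Put $X=M[R(J),J+g]$. Any $\tilde X\in\mathcal Q(X)$ extends to a matrix $(\tilde A\ \tilde b)\in\mathcal Q(M)$. Consider the solutions of $\mathrm{LCP}(\tilde A,\tilde b)$ that satisfy
$$\operatorname{supp}z\subseteq J\qquad\text{and}\qquad \operatorname{supp}w\cap R(J)=\emptyset. \tag{2}$$
For each of them, $x=(z[J],1)$ is a nonnegative null vector of $\tilde X$.

Conversely, let $x\ge0$ satisfy $\tilde Xx=0$ and $x_g=1$. Extend $x[J]$ by zeros to a vector $z$, and put $w=\tilde Az+\tilde b$. Then $w$ vanishes on $R(J)$, and (A1) gives $w\ge0$. By (A1) and (A2), every row in $J\setminus R(J)$ is zero on $J+g$, so $w$ vanishes on all of $J$. Thus $(w,z)$ is a solution satisfying (2).

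Whether a solution satisfies (2) depends only on its sign pattern. Sign-solvability therefore implies that $X$ satisfies the hypothesis of Lemma 3.5. Hence $X$ is dominating, and so is $M[N,J+g]$. □

**Corollary 3.6.** *Suppose that $a_{ii}\ne0$ or $b_i\ne0$ for each $i$. Then $\mathrm{LCP}(A,b)$ is sign-solvable if and only if the procedure for $S=\emptyset$ fails or $M_\emptyset$ is dominating.*

For nonzero diagonals, $M_\emptyset$ is the residual row-mixed matrix of [10]. It has $|J_\emptyset|+1$ columns, and its row set contains $J_\emptyset$. If it is dominating, Lemma 2.2 shows that it has exactly $|J_\emptyset|$ rows. A row-mixed $m\times(m+1)$ matrix is dominating if and only if it is totally sign-nonsingular with full row term-rank (see [6] and [10, Lemma 3.3]). In this way the corollary specializes to the criterion of [10].

As an example, let $A$ and $b$ have the sign patterns
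$$\begin{pmatrix}0&+&0&0\\ +&+&0&0\\ +&-&+&0\\ -&+&0&+\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0\\-\\0\\0\end{pmatrix}.$$
Here $T=\{1\}$, and the only admissible sets are $J_\emptyset=\{2,3\}$ and $J_{\{1\}}=\{1,4\}$. Rows $3,4$ and columns $1,2$ form a mixed square, but no admissible set contains both of these columns. Both residual matrices have the sign pattern
$$\begin{pmatrix}+&0&-\\-&+&0\end{pmatrix},$$
which is dominating. The LCP is therefore sign-solvable, with support pairs $(\{2,3\},\{1,4\})$ and $(\{1,4\},\{3\})$.

## 4 Algorithm for General LCPs

To use Theorem 3.2, we must recognize dominating matrices. A polynomial-time method for row-mixed matrices was given in [6]. We obtain linear time from the following result.

**Lemma 4.1** (Gabow, Kaplan, and Tarjan [8])**.** *Given a graph and a perfect matching of it, one can decide in linear time whether the graph has another perfect matching.*

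Nguyễn [12], building on a construction of Retoré, used this result to test an acyclicity condition for proof nets. The reduction below follows the same idea.

**Lemma 4.2.** *Whether a matrix $X$ is dominating can be decided in time linear in its total number of rows, columns, and nonzero entries.*

*Proof.* Form a graph with vertices $i^+,i^-$ for each row $i$, and vertices $j',j''$ for each column $j$. The edges $i^+i^-$ and $j'j''$ form a perfect matching $F$. For each nonzero entry $x_{ij}$, of sign $\sigma$, add the edges $i^\sigma j'$ and $i^\sigma j''$. The graph has linear size. It has a second perfect matching if and only if it has an $F$-alternating cycle.

Every edge outside $F$ joins a row vertex to a column vertex. An alternating cycle therefore passes through row edges and column edges of $F$ in turn, using each at most once. It enters a row edge at one of $i^+,i^-$ and leaves at the other. So row $i$ has opposite signs in the preceding and following columns, which in particular are distinct. This yields a mixed cycle.

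Conversely, given a mixed cycle, let $\sigma_s$ be the sign of $x_{i_sj_s}$. Visiting $j_s',j_s'',i_s^{\sigma_s},i_s^{-\sigma_s}$ for $s=1,\dots,t$ gives an alternating cycle. The claim follows from Lemmas 2.1 and 4.1. □

**Algorithm:** Sign-solvability of a general LCP.

**Input:** The signs of $A$ and $b$.

**Output:** Whether $\mathrm{LCP}(A,b)$ is sign-solvable and, if it is, the sign pattern of a solution or a report that none exists.

**Step 1:** Find the set $T$ of critical indices.

**Step 2:** For each $S\subseteq T$, do the following.

- **2-1:** Run the procedure of Section 3.1. If it fails, go to the next $S$.
- **2-2:** If $M_S$ is not dominating, return "not sign-solvable". Otherwise set $J=J_S$.

**Step 3:** Return "sign-solvable". If the procedure failed for every $S$, report that there is no solution. Otherwise output the pattern with $\operatorname{supp}z=J$ and $\operatorname{supp}w=P(J)$.

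**Theorem 4.3.** *For every $\mathrm{LCP}(A,b)$ with $k$ critical indices, the algorithm is correct and runs in $O(2^k(n+\gamma))$ time.*

*Proof.* Correctness follows from Lemma 3.1 and Theorem 3.2.

We implement Step 2-1 with counters, as in unit propagation for Horn formulas [5]. For each row, maintain the numbers of its positive and negative entries in $V$. Deleting a column requires one scan of that column. A row enters a queue when it first has type $+$ or $-$. After that, its type can change only to zero. When the row leaves the queue, we apply the rule that is applicable to it, if any, and no rule can apply to it later. Thus each row and each column is scanned a bounded number of times, and Step 2-1 takes $O(n+\gamma)$ time. Step 2-2 has the same bound by Lemma 4.2. □

If the algorithm outputs a pattern, a numerical solution can be computed as well. Apply Lemma 3.3(b) to $M[R(J),J+g]$ with $D=\{g\}$. This gives a balanced set $B\ni g$ with $|B|-\rho(B)\le1$. By Lemma 2.2, applied to the nonzero rows if there are any, the null space of $M[R(J),B]$ is spanned by one positive vector. Gaussian elimination finds this vector, and scaling it to $x_g=1$ gives a solution as in the proof of Theorem 3.2.

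## 5 Algorithm for LCPs with Sufficient Matrices

LCPs arising from linear and convex quadratic programs may have many critical indices. In this section we avoid the enumeration of $S$ for a class that contains them.

A matrix $A$ is *column sufficient* if $x_i(Ax)_i\le0$ for all $i$ implies $x_i(Ax)_i=0$ for all $i$. It is *sufficient* if both $A$ and $A^{\mathrm T}$ are column sufficient [4]. Positive semidefinite matrices are sufficient. We call $A$ *potentially monotone* if, for every $i$,
$$a_{ii}\ge0,\qquad\text{and}\qquad a_{ii}=0\ \Longrightarrow\ \operatorname{sgn}a_{ij}=-\operatorname{sgn}a_{ji}\ \text{ for all } j. \tag{3}$$

**Lemma 5.1.** *Every sufficient matrix is potentially monotone. Moreover, $A$ is potentially monotone if and only if $\mathcal Q(A)$ contains a positive semidefinite matrix.*

*Proof.* The first assertion is a standard property, which we verify. Let $A$ be sufficient. Taking $x$ to be the unit vector $e_i$ gives $a_{ii}\ge0$. Suppose that $a_{ii}=0$, $a_{ji}\ne0$, and $a_{ij}a_{ji}\ge0$. For $x=e_j-ta_{ji}e_i$ with $t$ large, we have
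$$x_i(Ax)_i=-ta_{ij}a_{ji}\le0,\qquad x_j(Ax)_j=a_{jj}-ta_{ji}^2<0,$$
contrary to column sufficiency. Hence, if $a_{ii}=0$, then $a_{ji}\neq0$ implies $a_{ij}a_{ji}<0$. The same argument for $A^{\mathrm T}$ completes the proof of (3).

Since (3) concerns only signs, it holds whenever $\mathcal Q(A)$ contains a positive semidefinite matrix. Conversely, assume (3). Let $\tilde A\in\mathcal Q(A)$ have nonzero diagonal entries equal to $n$ and nonzero off-diagonal entries equal to $\pm1$. Row $i$ of $\tilde A+\tilde A^{\mathrm T}$ vanishes if $a_{ii}=0$. This symmetric matrix is therefore diagonally dominant with nonnegative diagonal, so $\tilde A$ is positive semidefinite. □

For the rest of this section, $A$ is potentially monotone. A set is *admissible in* $L\subseteq N$ if it is admissible for $\mathrm{LCP}(A[L],b[L])$.

We eliminate indices, starting from $L=N$. As long as some row $i\in L$ is not mixed on $L+g$, choose such a row as the *pivot* and replace $L$ by the set $L'$ defined below.

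- **(E1)** If row $i$ is of type $+$ on $L+g$, put $L'=L-i$.
- **(E2)** If row $i$ is zero or of type $-$ on $L+g$, then $a_{ii}=0$ by (3). If $b_i<0$, the elimination *fails*. Otherwise $b_i=0$, and we put $H=\{h\in L\mid a_{ih}<0\}$ and $L'=L\setminus(H+i)$.

**Lemma 5.2.** *Consider a step from $L$ to $L'$ with pivot $i$.*

*(a) If $J$ is admissible in $L$, then $J-i$ is contained in $L'$ and is admissible in $L'$. If moreover $i\in J$, then row $i$ is zero on $J+g$, and $a_{ji}=0$ for all $j\in J$.*

*(b) Let $J'$ be admissible in $L'$. In case (E1), $J'$ is admissible in $L$. In case (E2), $J'+i$ is admissible in $L$.*

*Proof.* (a) In case (E2), condition (A1) for row $i$ gives $J\cap H=\emptyset$. Thus $J-i\subseteq L'$ in both cases. If $i\notin J$, admissibility in $L'$ is inherited from $L$.

Suppose that $i\in J$. Row $i$ is not mixed on $J+g$, so it is zero there by (A1) and (A2). In particular $a_{ii}=0$, and (3) gives $a_{ji}=0$ for $j\in J$. For $j\in L'$ we have $a_{ij}\ge0$ in both cases, and hence $a_{ji}\le0$. Removing column $i$ therefore removes no positive entry from a row of $L'$, and no nonzero entry from a row of $J$. Both (A1) and (A2) are preserved.

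(b) In case (E1), the only new row is $i$. It lies outside $J'$ and has no negative entry in $L+g$. In case (E2), row $i$ is zero on $L'+i+g$, so by (3) column $i$ vanishes on the rows of $L'$. Each row $h\in H$ lies outside $J'+i$, and satisfies (A1) because $a_{hi}>0$. □

If the elimination fails at $L$, the pivot row is of type $-$ on $J+g$ for every $J\subseteq L$. By Lemma 5.2(a), there is then no admissible set in $N$.

Otherwise we obtain sets $N=L_0\supset L_1\supset\dots\supset L_r=C$ and pivots $i_0,\dots,i_{r-1}$. The matrix $M[C,C+g]$ is row-mixed, so $C$ is admissible in $C$. Put $J_r=C$, and for $\nu=r-1,\dots,0$ define
$$J_\nu=\begin{cases}J_{\nu+1}+i_\nu&\text{if this set is admissible in }L_\nu,\\ J_{\nu+1}&\text{otherwise.}\end{cases} \tag{4}$$
By Lemma 5.2(b), each $J_\nu$ is admissible in $L_\nu$.

**Lemma 5.3.** *If $M[C,C+g]$ is dominating, then every admissible set of $\mathrm{LCP}(A,b)$ is contained in $J_0$.*

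*Proof.* We first show that $C$ is the only set admissible in $C$. We may assume that $C\ne\emptyset$. Let $J$ be admissible in $C$, and choose a positive semidefinite $\tilde A\in\mathcal Q(A)$. By Theorem 2.3, $\mathrm{LCP}(\tilde A[C],b[C])$ has a solution $(0,z)$ with $\operatorname{supp}z=C$ and a solution $(w',z')$ with $\operatorname{supp}z'=J$. Then
$$0\le(z-z')^{\mathrm T}\tilde A[C](z-z')=-(z-z')^{\mathrm T}w'=-z^{\mathrm T}w' .$$
Since $z$ is positive, $w'=0$. Thus $(z,1)$ and $(z',1)$ both lie in the null space of $(\tilde A[C]\ \ b[C])$, which has dimension one by Lemma 2.2. Hence $z=z'$ and $J=C$.

Repeated use of Lemma 5.2(a) now shows that every set admissible in some $L_\nu$ contains $C$.

We prove the following two statements by downward induction on $\nu$.

- ($\alpha$) Every set admissible in $L_\nu$ is contained in $J_\nu$.
- ($\beta$) Every row in $J_\nu\setminus C$ is zero on $J_\nu+g$.

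Both hold for $\nu=r$. Let $\nu<r$, and write $L=L_\nu$, $i=i_\nu$, and $J'=J_{\nu+1}$. Statement ($\beta$) is inherited if $J_\nu=J'$. If $J_\nu=J'+i$, it follows from the induction hypothesis and Lemma 5.2(a) applied to $J_\nu$.

For ($\alpha$), let $J$ be admissible in $L$. Lemma 5.2(a) and the induction hypothesis give $J-i\subseteq J'$. It suffices to show that $J'+i$ is admissible in $L$ when $i\in J$. In case (E2) this is Lemma 5.2(b), so consider case (E1) with $i\in J$. Then $a_{ii}=b_i=0$ by Lemma 5.2(a), and (3) gives $a_{ji}\le0$ for all $j\in L$.

Take any $j\in L$ with $a_{ji}<0$. By (A1) for $J$, row $j$ has a positive entry in $(J-i)+g$, and hence in $J'+g$. If $j\in J'$, then ($\beta$) for $\nu+1$ gives $j\in C\subseteq J$. Lemma 5.2(a) would then give $a_{ji}=0$. Therefore $j\notin J'$.

We have shown that every row of $L$ with a nonzero entry in column $i$ lies outside $J'$ and has a positive entry in $J'+g$. By (3), it also follows that row $i$ is zero on $J'+i+g$. Since $J'$ is admissible in $L$ by Lemma 5.2(b), so is $J'+i$. □

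**Theorem 5.4.** *Let $A$ be potentially monotone; for example, let $A$ be positive semidefinite or sufficient. Then $\mathrm{LCP}(A,b)$ is sign-solvable if and only if the elimination fails or $M[N,J_0+g]$ is dominating. In the first case there is no solution. In the second case there is a solution with $\operatorname{supp}z=J_0$ and $\operatorname{supp}w=P(J_0)$. The test and this pattern can be computed in $O(n+\gamma)$ time.*

*Proof.* If the elimination fails, there is no admissible set, so no member of the qualitative class has a solution. Suppose that it does not fail. Since $J_0$ is admissible, Theorem 3.2 shows that the condition on $M[N,J_0+g]$ is necessary. Conversely, if this matrix is dominating, then so is its submatrix $M[C,C+g]$. By Lemma 5.3, every admissible set lies in $J_0$. Theorem 3.2 now gives sign-solvability and the stated pattern.

The elimination takes $O(n+\gamma)$ time with the counters of Theorem 4.3. During it, we record the step at which each index leaves $L$. To evaluate (4), maintain for each row a flag telling whether it has a positive entry in $J_{\nu+1}+g$.

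In case (E2), the pivot is always added. In case (E1), by Lemma 5.2 and (3), the pivot $i$ is added exactly when row $i$ is zero on $J_{\nu+1}+i+g$ and every row $j\in L_\nu$ with $a_{ji}<0$ is flagged. Testing this and updating the flags requires scanning only row $i$ and column $i$. Hence $J_0$ is found in $O(n+\gamma)$ time. One application of Lemma 4.2 completes the test. □

## 6 Hardness for General LCPs

Let $\varphi$ be a CNF formula of length $|\varphi|$, with $s$ variables and at least one clause. The clauses may have any width. Both reductions below take polynomial time and introduce at most one critical index per variable.

**Theorem 6.1.** *Recognizing sign-solvable LCPs is co-NP-complete, even for $b=0$. Let $\zeta\ge k$ denote the number of zero diagonal entries. If recognition is possible in $\lambda^{\zeta}n^{O(1)}$ time for a constant $\lambda>1$, then CNF satisfiability can be decided in $\lambda^s|\varphi|^{O(1)}$ time.*

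*Proof.* By Theorem 3.2, an admissible set $J$ together with a mixed square of $M[N,J+g]$ certifies a negative answer, and every negative instance has such a certificate. So the problem is in co-NP.

Given $\varphi$, introduce an index for each literal $x$ or $\bar x$, an index for each clause $c$, and one further index $h$. Define an LCP with $b=0$ by
$$w_x=z_{\bar x},\qquad w_{\bar x}=z_x+z_{\bar x}-z_h,\qquad w_c=\sum_{\ell\in c}z_\ell-z_c-z_h,\qquad w_h=0 .$$
It has $\zeta=s+1$. We show that it is sign-solvable if and only if $\varphi$ is unsatisfiable, which proves both assertions.

Suppose that $\varphi$ has a satisfying assignment, and let $J$ consist of $h$ and the true literals. All rows $\bar x$ and $c$ are mixed on $J+g$. Row $x$ has no negative entry, and it is zero on $J+g$ when $x\in J$. Thus $J$ is admissible. Take a clause $c$ and a true literal $\ell\in c$, with variable $x$. The rows $c,\bar x$ and the columns $\ell,h$ form a mixed square, so the LCP is not sign-solvable.

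Suppose that $\varphi$ is unsatisfiable. An admissible set containing $h$ would contain a literal of each clause by (A1), and no pair $x,\bar x$ by (A2). Hence no admissible set contains $h$. Once column $h$ is removed, only clause rows can be mixed, and the only negative entry of row $c$ is in column $c$. A row-mixed submatrix with $t\ge1$ rows thus needs $t$ clause columns and at least one literal column, so it is not square. By Theorem 3.2, the LCP is sign-solvable. □

With nonzero diagonals, every sign-solvable LCP can be solved in polynomial time [10]. Unless P = NP, this does not extend to all sign-solvable LCPs.

**Theorem 6.2.** *Deciding whether an LCP has a solution is NP-hard even when $M$ is dominating, and hence even for sign-solvable LCPs. If this can be decided for sign-solvable LCPs in $\lambda^kn^{O(1)}$ time for a constant $\lambda>1$, then CNF satisfiability can be decided in $\lambda^s|\varphi|^{O(1)}$ time.*

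*Proof.* Introduce an index $(c,\ell)$ for each occurrence of a literal $\ell$ in a clause $c$, an index for each clause $c$, and indices $x,x'$ for each variable $x$. Put
$$\begin{aligned} w_{(c,\ell)}&=0, & w_c&=\sum_{\ell\in c}z_{(c,\ell)}-1,\\ w_x&=\sum_{c\ni\bar x}z_{(c,\bar x)}, & w_{x'}&=z_x-z_{x'}-\sum_{c\ni x}z_{(c,x)} .\end{aligned}$$
Only the indices $x$ can be critical, so $k\le s$.

A mixed cycle can use only rows of the forms $c$ and $x'$, and each of its columns is nonzero in two of its rows. The only positive entry of row $x'$ lies in column $x$, which has no other nonzero entry. So no row $x'$ lies on a mixed cycle. Each positive entry of a clause row lies in a column that vanishes in all other clause rows. So there is no mixed cycle at all, and $M$ is dominating. By Theorem 3.2, the LCP is sign-solvable, and it has a solution exactly when an admissible set exists.

Let $J$ be admissible. By (A1), it contains an occurrence from each clause. If it contains an occurrence of the literal $x$, then $x\in J$ by (A1) for row $x'$. In that case (A2) for row $x$ excludes all occurrences of $\bar x$. The occurrences in $J$ are therefore consistent, and $\varphi$ is satisfiable.

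Conversely, given a satisfying assignment, let $J$ consist of the occurrences of true literals and the indices $x$ of true variables. On $J+g$, every clause row is mixed and every row indexed by $J$ is zero. Row $x'$ has a positive entry there if $x$ is true, and is zero otherwise. No other row has a negative entry. Thus $J$ is admissible. □
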